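# Buy It Now, or at the Next Sale

Claude

*Autonomous unpublished manuscript*

### Profit Bounds for Price Calendars under Loss Aversion

**ABSTRACT**

This paper asks how much a seller can earn from the loss-averse consumer of Lin (2021) when he posts a calendar of deterministic prices and she learns her value privately over time. Suppose that the value is high or low, that she is loss-averse in both money and consumption, and that the spot price does not exceed the high value. I derive the exact supremum of profit over all finite calendars and information processes. It has a floor that is independent of the probability of the high value. As equal coefficients of loss aversion tend to zero, this floor tends to the midpoint of the two values. If the spot price may exceed the highest value, some calendar and information process make the consumer pay, with certainty, more than the good can ever be worth to her.

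## 1 Introduction

Tickets, hotel rooms and conference places are seldom offered at just two prices. They are on sale for months, under a schedule of early-bird tiers and promotions. During those months the buyer gradually finds out whether she wants the good, and the seller usually does not see what she finds out.

Lin (2021) studies the two-date version of this problem. The consumer is loss-averse in the sense of Kőszegi and Rabin (2006, 2009), and her reference follows her most recent belief. Lin shows that the seller can charge more than the expected value of the good without randomizing his prices. How far can this profit be raised if prices remain deterministic but the seller may use any number of dates?

I keep Lin's preferences and solution concept, and take the supremum of profit over price calendars and over the ways in which the consumer might learn. The upper bounds therefore hold however she learns. The constructions use particular information processes. They describe the seller's most favorable environments, or a seller who designs the release of information without observing it.

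My main result concerns two values $H>L$, where $H$ has probability $q$. Let the coefficients of loss aversion in consumption and money, $\lambda^V$ and $\lambda^M$, be positive, let the spot price be at most $H$, and write $\ell=(1+\lambda^V)L$. If $\ell\ge H$, the supremum is $\ell$. Otherwise it is

$$\max\Big\{\ell+(H-\ell)\,q^{1/(1+\lambda^M)},\ \ p^\dagger\Big\},$$

where $p^\dagger$ solves a quadratic equation that does not involve $q$. The first term is the limit of what rising prices can earn. When the second is larger, it is approached by a calendar of recurring sales. The consumer then pre-purchases at almost $p^\dagger$, however unlikely she is to value the good highly.

Two lessons of the two-date game change. More aversion to monetary losses can lower the supremum of profit. Also, a spot price above $H$, which is unprofitable with two dates, now supports advance prices above $H$. For that case I obtain bounds but not the exact supremum.

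This paper adds to the literature on pricing under expectation-based loss aversion. Heidhues and Kőszegi (2014) and Rosato (2016) raise profit through random prices or limited availability, and Karle and Möller (2020) study advance selling with a fixed reference. Libgober and Mu (2021) consider committed price paths under arbitrary information arrival, with a standard buyer and the seller's worst case. Price cycles in Conlisk, Gerstner and Sobel (1984) come from the arrival of new buyers, whereas here there is one buyer.

The constructions borrow a known idea. Splitting a lottery into stages lowers its value to a decision maker who is disappointment-averse in the sense of Gul (1991); see Dillenberger (2010) and Artstein-Avidan and Dillenberger (2015). Ahn, Zhang and Zhang (2026) use multi-stage allocation lotteries to extract almost the full surplus from non-expected-utility buyers, and a related note (arXiv:2612.32731) covers news utility. A calendar is a much weaker instrument, because a price meant for one history of signals is available after every other history. The contribution here is to determine what this restriction leaves to the seller.

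Section 2 sets out the model. Section 3 derives the exact bounds. Section 4 considers prohibitive spot prices and loss aversion in a single dimension, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 The Calendar Game Form

A seller (he) with no costs faces a consumer (she) with unit demand. Her value $\omega$ takes finitely many positive values, at least two. The largest is $H$, and it has probability $q$. There are *advance dates* $1,\dots,N$ and a *spot date* $N+1$.

1. The seller commits to a **calendar** $(p_1,\dots,p_{N+1})\in\mathbb R_+^{N+1}$.
2. At date 1 the consumer knows only the prior. At each date $2,\dots,N$ she privately observes a signal with finitely many realizations. The joint law of the signals and $\omega$, which she knows, is the **information process**.
3. At the spot date she learns $\omega$.
4. At every date until she has bought, she buys at the posted price or waits. The good is consumed at the end.

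The case $N=1$ is Lin's game. A *node* is a date together with a history of observations that has positive probability. The spot market is **open** if $p_{N+1}\le H$ and **closed** otherwise. Profit is the expected payment. Unless $N$ is fixed explicitly, suprema of profit are over $N$, calendars and information processes.

### 2.2 Preference of the Consumer

An *outcome* is a random pair $(V,P)$ of consumption value and payment. It equals $(\omega,p_t)$ if she buys at date $t$ and $(0,0)$ if she never buys. Against a reference outcome $(V',P')$, drawn independently, her utility is

$$U=\mathbb E\big[V-P-\lambda^V(V'-V)^+-\lambda^M(P-P')^+\big],\qquad \lambda^V,\lambda^M\ge0 .$$

As in Lin (2021), both distributions are conditional on her current information.

### 2.3 Solution Concept

The consumer follows the preferred personal equilibrium in pure plans, constructed backward. At a node with price $p$, buying yields $(\omega,p)$. Waiting yields the outcome $(V,P)$ determined by her later behavior.

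An action is *credible* if it is optimal when its own outcome is the reference. She takes the credible action that gives the higher utility against its own reference, and she buys in a tie. Writing $U(\text{action}\mid\text{reference})$, define

$$\begin{aligned}
I(p)&=U(\text{buy}\mid\text{buy})-U(\text{wait}\mid\text{buy}),\\
J(p)&=U(\text{buy}\mid\text{buy})-U(\text{wait}\mid\text{wait}),\\
K(p)&=U(\text{buy}\mid\text{wait})-U(\text{wait}\mid\text{wait}).
\end{aligned}$$

Buying is credible when $I\ge0$, and waiting is credible when $K\le0$.

**LEMMA 1.** *At every node:*

*(i) The functions $I,J,K$ are strictly decreasing, and $K\le I$. Hence a credible action exists, and she buys if and only if $K(p)>0$ or $\min\{I(p),J(p)\}\ge0$.*

*(ii) She buys if $p\le\mathbb E[P]$.*

*(iii) If $V=\omega$ surely, or if $\lambda^V=0$, she buys if and only if $I(p)\ge0$.*

*(iv) If waiting means never buying, she rejects any price above her expected value. If she also knows $\omega$, she buys if and only if $p\le\omega$.*

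*(v) She rejects any price above $(1+\lambda^V)H$.*

By (ii), if she waits at date 1, the seller can lower $p_1$ to his expected profit and sell at once. It is therefore enough to study the prices she accepts at date 1.

## 3 Optimal Calendars with an Open Spot Market

In this section $\omega\in\{H,L\}$ and the spot market is open. Let

$$\ell=(1+\lambda^V)L,\qquad w(s)=\frac{(1+\lambda^M)s}{1+\lambda^M s}.$$

For $\ell<H$, the optimal profit in Proposition 2 of Lin (2021) can be written as

$$\min\big\{\ell+(H-\ell)w(q),\ \ \mathbb E[\omega]+q(1-q)(\lambda^VL+\lambda^MH)\big\}.\tag{1}$$

The first term is the highest price at which buying is credible. The second is the highest price at which it is preferred.

### 3.1 Benchmark: Rising Calendars

**PROPOSITION 1.** *Let $\lambda^M>0$ and $\ell<H$. Over nondecreasing calendars with an open spot market, the supremum of profit is $\ell+(H-\ell)q^{1/(1+\lambda^M)}$.*

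The bound is approached when bad news arrives slowly. At each date the consumer has a small chance of learning that $\omega=L$. Otherwise she would buy at a slightly higher price.

### 3.2 Calendars with Sales

For $\lambda^V,\lambda^M>0$ and $\ell<H$, let $p^\dagger$ be the unique solution in $(\ell,H)$ of

$$\lambda^M(\ell+\lambda^Mp)(p-\ell)=(1+\lambda^M)^2\lambda^VL\,(H-p).\tag{2}$$

It is the common value of the two terms in (1) at the interior prior where they coincide.

**PROPOSITION 2.** *Let $\omega\in\{H,L\}$ and $\lambda^V,\lambda^M>0$, and consider all calendars with an open spot market.*

*(i) If $\ell<H$, the supremum of profit is $\max\{p^\dagger,\ \ell+(H-\ell)q^{1/(1+\lambda^M)}\}$.*

*(ii) If $\ell<H$ and $N$ is fixed, the maximum profit over calendars and information processes is $\ell+(H-\ell)w(q^{1/N})^N$ whenever this number is at least $p^\dagger$.*

*(iii) If $\ell\ge H$, the supremum of profit is $\ell$.*

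For example, let $H=100$, $L=20$ and $\lambda^V=\lambda^M=1/2$. Then $\ell=30$ and $p^\dagger=60$.

| $q$ | $\mathbb E[\omega]$ | Two dates | Rising calendars | All calendars with an open spot market |
|---|---|---|---|---|
| $1/8$ | 30 | 36.56 | 47.5 | 60 |
| $1/1000$ | 20.08 | 20.14 | 30.7 | 60 |

**Why do sales fail above $p^\dagger$?** At such prices, credibility is the only constraint that matters. The next two lemmas use the assumptions of part (i).

**LEMMA 2.** *At every node, if $p\ge p^\dagger$ and $I(p)\ge0$, then $J(p)\ge0$.*

**LEMMA 3.** *For every date $u$, no price above $\max\{p^\dagger,p_u\}$ is accepted before date $u$.*

A price above $p^\dagger$ is thus accepted only if the calendar never undercuts it afterward. The bound for rising calendars then applies.

**Why do sales work below $p^\dagger$?** At any price $p\in(\ell,p^\dagger)$ there is a belief at which buying is credible but the consumer prefers to wait for the spot market. Consider an earlier self who plans to buy. She finds the outcome of that waiting worse than paying $p$. If she might come to hold this belief, she will pay a premium $\Delta>0$ over $p$, even though the price falls to $p$ on the next date.

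Now move one date earlier and halve the probability of facing that premium. Aversion to monetary losses means that the premium she accepts shrinks only by the factor

$$g=\frac{1+\lambda^M}{2+\lambda^M}>\frac12 .$$

After $j$ halvings the premium is $\Delta g^j$, while the belief that generated it has probability below $2^{-j}$. The premium is then used up by adding a chance, of order $g^j$, of learning that $\omega=L$. For large $j$, the net effect is that the same price $p$ is accepted at a lower prior. The calendar repeats the cycle

$$p,\quad p+\Delta g^j,\quad p+\Delta g^{j-1},\quad\dots,\quad p+\Delta$$

as often as the prior requires, and ends with a rise from $p$ to $H$.

**COROLLARY 1.** *(i) If $\lambda^V=\lambda^M\downarrow0$, the supremum in Proposition 2 tends to $\max\{\mathbb E[\omega],(H+L)/2\}$.*

*(ii) Fix $\lambda^V>0$ with $\ell<H$. For small $\lambda^M>0$ the supremum is strictly decreasing in $\lambda^M$, and it tends to $H$ as $\lambda^M\downarrow0$.*

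In both statements the supremum over $N$ is taken before the limit. The calendars I construct become very long when loss aversion is weak.

## 4 Further Analysis

In this section $\omega$ may take any finite number of values.

### 4.1 A Closed Spot Market

With two dates, a spot price above $H$ is unprofitable (Lin 2021, Corollary 1). With more dates, it exposes the consumer to the risk of missing the good when her value is high.

**PROPOSITION 3.** *Let $\lambda^V,\lambda^M>0$. For every price $p<H+\lambda^V\mathbb E[\omega]$, there are a calendar with a closed spot market and an information process under which she buys at date 1 at price $p$. The supremum of profit over all calendars therefore lies in $\big[H+\lambda^V\mathbb E[\omega],\ (1+\lambda^V)H\big]$.*

In the numerical example with $q=1/1000$, she pays 110 for a good that is worth at most 100 and is almost certainly worth 20.

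### 4.2 Loss Aversion in a Single Dimension

**PROPOSITION 4.** *Consider all calendars, with the spot market open or closed.*

*(i) If $\lambda^M=0$, profit is at most $(1+\lambda^V)\mathbb E[\omega]$.*

*(ii) If $\lambda^V=0$, the supremum of profit is $\int_0^\infty\Pr(\omega>v)^{1/(1+\lambda^M)}\,dv$, and rising calendars approach it.*

The integral is the proportional-hazards premium of Wang (1995). Both bounds tend to $\mathbb E[\omega]$ as the remaining coefficient vanishes. Large markups under weak loss aversion therefore require both dimensions.

## 5 Concluding Remarks

With two values, an open spot market and $\ell<H$, the two constraints of the two-date game also govern the limits of longer calendars. Compounding the credibility constraint gives the profit from rising prices. The price at which the two constraints cross gives the profit from recurring sales.

Two questions remain open. I have not determined the exact supremum with a closed spot market when both coefficients are positive. I have also not characterized the best calendar for a given information process, where the results above supply only upper bounds.

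## Appendix: Proofs

Write $a=\lambda^V$, $b=\lambda^M$ and $\gamma=1/(1+b)$. A prime on a random variable denotes an independent copy, and $F_X$ is the distribution function of $X$. Recall that $\mathbb E(X'-Y)^+=\int(1-F_X)F_Y$. Hence $G(X):=\mathbb E(X'-X)^+$ is concave in the law of $X$.

### A.1 Consumer Behavior

**Proof of Lemma 1.** Let $Z=\mathbb E[\omega-V]\ge0$, and let "never" be the event that waiting leads to no purchase. The definitions give

$$I(p)=\mathbb E\big[(\omega+a\min\{\omega,\omega'\})\mathbf 1_{\rm never}+(P-p)+b(P-p)^+\big],\tag{3}$$

$$\begin{aligned}
J(p)&=Z+a[G(V)-G(\omega)]+\mathbb EP-p+bG(P),\\
K(p)&=Z+a[G(V)-\mathbb E(V'-\omega)^+]+\mathbb EP-p+b[G(P)-\mathbb E(p-P)^+].
\end{aligned}$$

(i) Each function is strictly decreasing, and the integral formula gives

$$I(p)-K(p)=a\int(F_V-F_\omega)^2+b\int(F_P-\mathbf 1_{[p,\infty)})^2\ge0.\tag{4}$$

(iii) In either case the terms in $a$ vanish. If $p\le\mathbb EP$, then $J\ge0$. If $p>\mathbb EP$, Jensen's inequality gives $G(P)\ge\mathbb E(P-\mathbb EP)^+\ge\mathbb E(P-p)^+$, so $J\ge I$. Thus $I\ge0$ implies $J\ge0$.

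(ii) Since $V\le\omega$, we have $G(V)\ge\mathbb E(V'-\omega)^+$. Also $G(P)\ge\mathbb E(\mathbb EP-P)^+\ge\mathbb E(p-P)^+$. Hence $K\ge Z$, and she buys if $Z>0$. If $Z=0$, then $V=\omega$ and $I\ge K\ge0$, so (iii) applies.

(iv) Here $J=\mathbb E\omega-aG(\omega)-p$ and $K=\mathbb E\omega-(1+b)p$. If $\omega$ is known, then $J=\omega-p\le I$.

(v) Use backward induction. If all later payments are at most $(1+a)H<p$, the integrand in (3) is negative. ∎

**Two values and an open spot market.** In this case "never" implies $\omega=L$. Let $x$ be its probability. Then $G(V)-G(\omega)=Lx(1-x)$ and $\mathbb E(V'-\omega)^+=G(\omega)$. The second identity gives $K\le J$, so *she buys if and only if $I\ge0$ and $J\ge0$.*

Define $\psi_p=\ell-p$ if she never buys, and $\psi_p=(y-p)+b(y-p)^+$ if she buys at price $y$. Then

$$I(p)=\mathbb E\psi_p,\qquad J(p)=\mathbb EP-p+bG(P)+xL+aLx(1-x).\tag{5}$$

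By backward induction, the first formula shows that no price above $\max\{H,\ell\}$ is accepted.

Suppose that waiting leads to a purchase at $y>\ell$ with probability $s\in(0,1)$, and to no purchase otherwise. Then $I(p)=0$ exactly when $(1+b)s(y-p)=(1-s)(p-\ell)$, that is, when $p=\ell+w(s)(y-\ell)$. At this price $J=J-I=b[s(1-s)y-s(y-p)]-aL(1-s)^2$. Substitution gives

$$J(p)=(1-s)\Big[\frac{bs(\ell+bp)}{1+b}-aL(1-s)\Big]=\frac{s(1-s)\,\Gamma(p,y)}{(1+b)(p-\ell)},\tag{6}$$

where

$$\Gamma(p,y)=b(\ell+bp)(p-\ell)-(1+b)^2aL(y-p).$$

For $a,b>0$, the function $\Gamma$ is strictly increasing in $p\ge\ell$ and decreasing in $y$. Equation (2) says that $\Gamma(p^\dagger,H)=0$.

### A.2 Upper Bounds

**Proof of Lemma 2.** Regard the expressions in (5) as functions of a law on the finite set consisting of "never" and the accepted prices, all of which are at most $H$. Then $I$ is linear and $J$ is concave. It suffices to show $J\ge0$ at the vertices of the polytope $\{I\ge0\}$. Each vertex is a point mass, or a two-point law with $I=0$.

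If the vertex has $x=0$, the calculation in Lemma 1(iii) gives $J\ge0$. The point mass on "never" is infeasible because $p>\ell$. Every remaining vertex mixes "never" with one price $y$, and $I=0$ forces $y>p$. Then (6) applies, and $\Gamma(p,y)\ge\Gamma(p^\dagger,H)=0$. ∎

**Proof of Lemma 3.** Let $z=\max\{p^\dagger,p_u\}$. I show that the outcome of play from any node of date at most $u$ satisfies $\mathbb E\psi_z\le0$.

At date $u$, buying gives $\psi_z=p_u-z\le0$. If she waits, then $I(p_u)<0$ or $J(p_u)<0$. Hence $I(z)<0$ or $J(z)<0$, and Lemma 2 gives $I(z)<0$ in both cases.

At an earlier node, the outcome of waiting is a mixture of outcomes from the next date, so $I(z)\le0$ by induction. Since $I$ is strictly decreasing, she accepts only prices at most $z$. Either action therefore gives $\mathbb E\psi_z\le0$. ∎

For $n\ge1$, let

$$w_n(\mu)=w(\mu^{1/n})^n=\big(\gamma\mu^{-1/n}+1-\gamma\big)^{-n},\qquad f_n(\mu)=\ell+(H-\ell)w_n(\mu),$$

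with $w_n(0)=0$. The function $w_n$ is a weighted power mean of $\mu$ and $1$ with exponent $-1/n$. It is therefore concave in $\mu$, and it increases to $\mu^\gamma$ as $n\to\infty$. Since $t\mapsto\log w(e^t)$ is concave, for $n\ge2$, $s>0$ and $\mu\le s\le1$ we have

$$w(s)\,w_{n-1}(\mu/s)\le w_n(\mu).\tag{7}$$

**LEMMA 4.** *Consider two values, an open spot market and $\ell<H$. Let $z\ge\ell$, and suppose that every accepted price above $z$ is at most every later price. If $p>z$ is accepted at a node with $\Pr(\omega=H)=\mu$ and $n\ge1$ later dates, then $p\le f_n(\mu)$.*

*Proof.* Let $s$ be the probability that waiting leads to a purchase, and let $\bar P$ be the mean price conditional on a purchase. All later prices are at least $p$, so

$$0\le I(p)=(1+b)s(\bar P-p)-(1-s)(p-\ell).$$

Hence $s>0$ and $p-\ell\le w(s)(\bar P-\ell)$. If $n=1$, then $s=\mu$ and $\bar P\le H$, which proves the claim.

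Let $n\ge2$. By induction, a later advance purchase at belief $\nu$ has price at most $f_{n-1}(\nu)$. So does a spot purchase, for which $\nu=1$. She always buys when $\omega=H$, so the mean of $\nu$ conditional on a purchase is $\mu/s$. Concavity gives $\bar P\le f_{n-1}(\mu/s)$, and (7) completes the induction. ∎

### A.3 Constructions

*Belief $\mu$* denotes the law that puts probability $\mu$ on $H$ and divides the rest among the lower values in proportion to the prior. A **$(\mu,p)$-scheme** is a calendar and an information process with initial belief $\mu$ under which she buys at date 1 at price $p$. By Lemma 1(i), she still buys if this opening price is lowered.

Schemes are built backward by **adding a date**. Take a calendar and two information processes for it. Put a new date in front, select one of the processes at random with given weights, and tell the consumer the selection on what is now date 2. Behavior depends only on the continuation, so she then acts as she did under the selected process. The new initial belief and the new outcome of waiting are the corresponding mixtures.

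A process designed for a final segment of a calendar can be used on the whole calendar by sending no signals before that segment. The **idle process** with belief $\sigma$ sends no signals before the spot date.

**Proof of Proposition 1.** Lowering $p_1$ keeps a calendar nondecreasing, so Lemma 4 with $z=\ell$ gives the upper bound.

For the lower bound, fix $s\in(0,1)$. Start with spot price $H$, belief $s$, and one advance date with price $\ell+w(s)(H-\ell)$. Repeatedly add a date, with weight $s$ on the current process and weight $1-s$ on the idle process with belief $0$. Set the $k$th advance price, counting backward, to $\ell+w(s)^k(H-\ell)$. Call the result a *ramp*.

All prices exceed $L$, so the idle consumer never buys. Each new price therefore has $I=0$. By the first expression in (6), it also has $J\ge0$ if $bs\ell\ge aL(1-s)$. Thus, for $s$ near 1, the ramp with $N$ advance dates is an $(s^N,f_N(s^N))$-scheme. Take $s=q^{1/N}$ and let $N\to\infty$. ∎

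For the next two lemmas, let $b>0$ and fix a spot price and a lower limit $\underline p$. A calendar or scheme is *admissible* if it has that spot price and all its advance prices are at least $\underline p$.

A belief $\sigma$ is **dormant** if the idle consumer with that belief rejects all advance prices on every admissible calendar. By backward induction and Lemma 1(i), it suffices that she reject $\underline p$ when only the spot date remains. For dormant $\sigma$, let $D(\nu,p)$ be the expectation in (3) taken over this idle consumer's value and outcome, with $\omega'$ drawn from belief $\nu$.

**LEMMA 5.** *Let $\sigma$ be dormant and $d>0$. There are $\varepsilon\in(0,1)$ and $\Delta>0$, depending only on $a,b,d,H$, with the following property. Take an admissible $(\mu,p)$-scheme such that $D(\nu,p)\ge d$ for all $\nu$ between $\mu$ and $\sigma$. Then for every integer $j\ge0$ there is an admissible*

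$$\big(\mu+\varepsilon2^{-j}(\sigma-\mu),\ \ p+\Delta g^j\big)\text{-scheme}.$$

*Proof.* Let $M=(1+a)H$, and set

$$\varepsilon=\min\Big\{\frac12,\ \frac{d}{2(a+b)M}\Big\},\qquad\Delta=\frac{\varepsilon d}{4(1+b)}.$$

Add a date with weight $1-\varepsilon$ on the given process and weight $\varepsilon$ on the idle process with belief $\sigma$. The first branch has outcome $(\omega,p)$ and contributes zero to (3). Hence $I(p)\ge\varepsilon d$.

Both differences of distribution functions in (4) are at most $\varepsilon$ in absolute value. By Lemma 1(v), they vanish outside $[0,M]$. Thus

$$K(p)\ge\varepsilon d-\varepsilon^2(a+b)M\ge\varepsilon d/2 .$$

Since $K$ is $(1+b)$-Lipschitz, $K(p+\Delta)>0$. She accepts $p+\Delta$, which proves the case $j=0$.

Suppose the scheme for $j$ has been built by adding dates with prices above $p$. Under the original process, used on this longer calendar, she rejects the added prices and pays $p$, by Lemma 1(iii). Add a date with equal weights on that process and on the process for $j$. Waiting yields $V=\omega$ and a payment of $p$ or $p+\eta$ with equal probabilities, where $\eta=\Delta g^j$. Therefore

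$$I(p+g\eta)=\tfrac12\eta\,[(1+b)(1-g)-g]=0 .$$

She accepts $p+\Delta g^{j+1}$ by Lemma 1(iii), and the distance of the initial belief from $\mu$ is halved. ∎

**LEMMA 6.** *Let $\sigma\ge q$ be dormant, let $p>0$, and suppose that $D(\nu,p)\ge d>0$ for all $\nu\in[q,1]$. Suppose also that the idle consumer with belief $0$ never buys on admissible calendars. If an admissible $(\mu,p)$-scheme exists for some $\mu\ge q$, then an admissible $(q,p)$-scheme exists.*

*Proof.* Take $\Delta$ from Lemma 5. Since $2g>1$, we can fix $j$ such that $\bar\theta:=\Delta g^j/(p+\Delta g^j)$ satisfies $q\bar\theta\ge2^{1-j}$. Lemma 5 gives a $(\tilde\mu,p+\Delta g^j)$-scheme with $q\le\tilde\mu\le\mu+2^{-j}$.

Add a date with price $p$ and weight $\theta\in[0,\bar\theta]$ on the idle process with belief $0$. The expected payment from waiting is $(1-\theta)(p+\Delta g^j)\ge p$. By Lemma 1(ii), the result is an admissible $((1-\theta)\tilde\mu,p)$-scheme.

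If $(1-\bar\theta)\tilde\mu\le q$, choose $\theta$ to make the initial belief exactly $q$. Otherwise take $\theta=\bar\theta$. The new belief exceeds $q$ and is at most $\mu+2^{-j}-q\bar\theta\le\mu-2^{-j}$. Repeating with the same $j$ must therefore end within $2^j$ rounds. ∎

### A.4 The Remaining Results

**Proof of Proposition 2.** Let $\ell<H$. By Lemma 3, Lemma 4 applies with $z=p^\dagger$. Profit with $N$ advance dates is thus at most $\max\{p^\dagger,f_N(q)\}$. This gives the upper bounds in (i) and (ii).

*Lower bound in (ii).* If $f_N(q)\ge p^\dagger$, every price of the ramp with $s=q^{1/N}$ is at least $p^\dagger$. Each advance price has $I=0$ when it is added, so it is accepted by Lemma 2.

*Lower bound in (i).* By Proposition 1, it remains to build a $(q,p)$-scheme for any $p$ with $\ell+(H-\ell)q^\gamma<p<p^\dagger$. Use spot price $H$ and $\underline p=p$. The idle consumer with belief $0$ then never buys. Put $r=(p-\ell)/(H-\ell)>q^\gamma$.

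Choose $s$ with $w(s)^N=r$. For large $N$, $s$ is near 1, so the ramp is an admissible $(s^N,p)$-scheme. Since $w(s)\le s^\gamma$, we have $s^N>q$.

Let $w(\sigma_0)=r$, which likewise gives $\sigma_0>q$. A consumer with belief $\sigma_0$ who has only the spot date left has $I(p)=0$. By (6) she has $J(p)<0$, because $\Gamma(p,H)<0$. For a slightly larger belief $\sigma$, therefore,

$$J(p)<0<I(p)=(1+b)\sigma(H-p)-(1-\sigma)(p-\ell).$$

This $\sigma$ is dormant. Since "never" implies $\omega=L$, the quantity $D(\nu,p)$ equals this positive $I(p)$ for every $\nu$. Lemma 6 gives the required scheme.

*Part (iii).* The upper bound was noted after (5). For the lower bound, use spot price $H$ and $\underline p=H$. The calendar $(H,H)$ gives a $(1,H)$-scheme. Belief $\sigma=0$ is dormant, and $D(\nu,p)=\ell-p$.

If $\ell>H$, fix $\bar p\in(H,\ell)$ and $d=\ell-\bar p$. Apply Lemma 5 repeatedly, with a common $j$, until the opening price is at least $\bar p$. Then lower it to $\bar p$. This takes at most $1+(\bar p-H)/(\Delta g^j)$ applications, and each lowers the belief by at most $2^{-j}$. For large $j$ the final belief exceeds $q$. If $\ell=H$, skip this step and put $\bar p=H$.

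Now add a date with price $\bar p$ and weight $\theta$ on the idle process with belief $0$. By (5),

$$I(\bar p)=\theta(\ell-\bar p)\ge0,\qquad J(\bar p)=\theta\big[L-\bar p+(1-\theta)(aL+b\bar p)\big].$$

At $\theta=0$ the bracket equals $\ell-\bar p+b\bar p>0$. She therefore buys whenever $\theta$ is below a positive constant that does not depend on her belief. Finitely many such steps lower the belief to exactly $q$. ∎

**Proof of Corollary 1.** With $t=b/(1+b)$, equation (2) reads

$$t\,[\ell+t(p-\ell)]\,(p-\ell)=aL(H-p).$$

For $a=b\downarrow0$, dividing by $a$ and passing to the limit gives $p-L=H-p$. The other term in the supremum tends to $\mathbb E[\omega]$.

For fixed $a$, the left side is strictly increasing in $t$ and in $p\in(\ell,H)$. Hence $p^\dagger$ strictly decreases in $b$ and tends to $H$ as $b\downarrow0$. The other term tends to $\ell+(H-\ell)q<H$. ∎

**Proof of Proposition 3.** The upper bound is Lemma 1(v). For the lower bound, it suffices to treat a target price $\bar p\in(H,H+a\mathbb E[\omega])$. Use any spot price above $H$, and let $\underline p=H$.

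By Lemma 1(iv), one advance date with price $H$ gives a $(1,H)$-scheme. By the same part, an idle consumer with any belief below 1 never buys on an admissible calendar.

Choose $\sigma\in[q,1)$ with $d:=\sigma(H+a\mathbb E[\omega])-\bar p>0$. For $\nu\ge q$, the mean of $\omega'$ is at least the prior mean $\mathbb E[\omega]$. Keeping only the event $\omega=H$ in the first term of (3) gives $D(\nu,p)\ge d$ for all $p\le\bar p$.

Apply Lemma 5 with $j=0$ until the opening price is at least $\bar p$, and then lower it to $\bar p$. The belief stays in $[\sigma,1]$ throughout. Lemma 6 now gives a $(q,\bar p)$-scheme. ∎

**Proof of Proposition 4.** (i) I show by backward induction that an accepted price is at most $1+a$ times the current expected value. This holds at the spot date. At an earlier node, the hypothesis gives $\mathbb EP\le(1+a)\mathbb EV$. Then $I(p)\ge0$ and (3) give

$$p\le\mathbb EP+(1+a)\mathbb E[\omega-V]\le(1+a)\mathbb E\omega .$$

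(ii) Now she buys if and only if $I(p)\ge0$. Moreover $I(p)=\mathbb E\psi_p$, where $\psi_p$ is redefined as $\omega-p$ on "never". The induction in Lemma 3 works with $z=p_u$, because waiting at date $u$ directly implies $I(z)<0$. Every accepted price is thus at most every later price.

Let $W=\int_0^\infty\Pr(\omega>v)^\gamma dv$, computed at the current posterior. I claim that accepted prices are at most $W$. This holds at the spot date. At an earlier node, define $s$ and $\bar P$ as in Lemma 4. Let $\alpha(v)$ and $\beta(v)$ be the probabilities of $\omega>v$ conditional on a later purchase and on "never", ignoring any term of weight zero.

By induction and concavity, $\bar P\le\int\alpha^\gamma$. The condition $I(p)\ge0$ then gives

$$(1+bs)\,p\le\int\big[(1+b)s\,\alpha^\gamma+(1-s)\beta\big]\,dv .$$

Let $S=s\alpha+(1-s)\beta=\Pr(\omega>v)$. The integrand vanishes where $S=0$. Elsewhere, concavity and $S^{\gamma-1}\ge1$ give

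$$(1+b)(\alpha^\gamma-S^\gamma)\le S^{\gamma-1}(\alpha-S),\qquad\beta-S^\gamma\le S^{\gamma-1}(\beta-S).$$

Adding these with weights $s$ and $1-s$ bounds the integrand by $(1+bs)S^\gamma$. Hence $p\le W$.

For the lower bound, use induction on the size of the support. A known value is attained by a constant calendar. Otherwise let $v$ be the lowest value and $\rho=\Pr(\omega>v)$. Take a nondecreasing scheme for the law conditional on $\omega>v$, with opening price $y>v$ close to that law's bound $W_+$.

Add $n$ dates, each with weight $1-\rho^{1/n}$ on a consumer who knows that $\omega=v$. Give the $k$th added date the price $v+w(\rho^{1/n})^k(y-v)$. The consumer who knows $\omega=v$ never buys, so each new price has $I=0$ and is accepted. The calendar is nondecreasing, and the initial law is the prior. As $n\to\infty$ and $y\to W_+$, the opening price tends to $v+\rho^\gamma(W_+-v)=W$. ∎
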